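# EXACT ORDER OF THE CLASSIFICATION REGRET FOR OPTIMAL DESIGNS IN A BOUNDED PLANAR DOMAIN UNDER NUGGET-FREE GAUSSIAN CORRELATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two Gaussian classes with unknown means and a known factorized covariance are learned from $N$ sites chosen freely in a bounded domain $D\subset R^2$. The spatial correlation is Gaussian, without nugget effect. The two training samples and the observation to be classified are independent. It is proved that the largest effective sample size has exact order $N/\ln^2N$. Consequently, the smallest expected error regret of the plug-in rule has exact order $\ln^2N/N$.

## 1. INTRODUCTION

A spatial sample is usually worth fewer independent observations than it has sites. Let $S=\{s_1,\dots,s_N\}$ be a set of sites, or *design*, and let $K_S=(\rho(s_i-s_j))$ be its correlation matrix. For estimating a constant mean, the design is worth

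$$c(S)=\mathbf 1^TK_S^{-1}\mathbf 1$$

independent observations. This number is called the *effective sample size* [2].

Šaltytė and Dučinskas [1] expanded the error regret of a spatial classifier in terms of $1/c(S)$, and proposed using the expansion to choose the training sites. They considered spherical, exponential and Gaussian correlation in the plane. We ask how well the sites can be chosen when they must stay in a fixed bounded domain.

For the first two models $c(S)$ stays bounded (see Section 4). The third, called the Ornstein–Uhlenbeck model in [1], behaves differently. Without nugget effect, and after a rescaling of the axes, it is

$$\rho(h)=\exp(-|h|^2/2).\tag{1.1}$$

We determine the exact order of the best effective sample size for (1.1).

## 2. CLASSIFICATION PROBLEM

We use the model of [1]. The class $\Omega_l$ $(l=1,2)$ has prior probability $\pi_l>0$ and feature distribution $N_p(\mu_l,\Sigma)$. The means $\mu_1\ne\mu_2$ are unknown, and $\Sigma$ is known and nonsingular. The training sample of $\Omega_l$ is a Gaussian field observed on a design $S_l\subset D$, with covariance $K_{S_l}\otimes\Sigma$. The two samples are independent, so the maximum likelihood estimators are independent and

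$$\widehat\mu_l\sim N_p\bigl(\mu_l,\Sigma/c(S_l)\bigr).$$

Let $P_B$ be the Bayes error rate. Let $P_A$ be the error rate of the Bayes rule with $\widehat\mu_l$ substituted for $\mu_l$, for an observation independent of the training sample. The expected error regret is $EER=E(P_A)-P_B$.

DEFINITION 2.1. Let $D\subset R^2$ be bounded, with nonempty interior. Then $c_N^*$ is the supremum of $c(S)$ over designs of $N$ sites in $D$, and $EER_N^*$ is the infimum of $EER$ over disjoint nonempty designs $S_1,S_2\subset D$ with $N$ sites in total.

The *purpose* of this article is to prove that, for (1.1),

$$c_N^*\asymp\frac N{\ln^2N},\qquad EER_N^*\asymp\frac{\ln^2N}N.$$

Infill and increasing-domain designs for spatial classification were compared in [3]. The problem of maximizing $c(S)$ is formulated in [4]. For (1.1) on the line, the first $N$ derivatives at a point estimate the mean with variance of order $N^{-1/2}$ [5, 6]. Letting sites coalesce, one obtains $c_N^*\ge\mathrm{const}\,\sqrt N$. The bound $c_N^*\le N$ follows from [7]. These are the best bounds that we know from the literature. The recent paper [8] studies prediction variance and conditioning for (1.1).

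Our construction uses the classical opening of nodes of a complex curve (see, e.g., [9]). The converse uses envelopes with prescribed poles (see [10]), Kiselman's attenuation of singularities [11] and Hörmander's estimate [12]. The use of areas of projections in Lemma 3.7 goes back to [13].

## 3. MAIN RESULTS

Unless stated otherwise, $C$ and the constants in $\lesssim$ and $O(\cdot)$ are absolute.

**Lemma 3.1.** *For any correlation function with nonsingular $K_{S_l}$, and with constants depending only on $\mu_l,\pi_l,\Sigma$,*

$$\frac1{\max_lc(S_l)}\lesssim EER\lesssim\frac1{c(S_1)}+\frac1{c(S_2)}.$$

*Proof.* Take $\Sigma=I$. As a function of $(\widehat\mu_1,\widehat\mu_2)$, $P_A$ is bounded, is smooth near $(\mu_1,\mu_2)$, and has its minimum there. Hence $P_A-P_B\lesssim\sum_l|\widehat\mu_l-\mu_l|^2$, which gives the upper bound.

Put $\varepsilon=1/\max_lc(S_l)\le1$, and let $e$ be the unit vector along $\mu_1-\mu_2$. Write $(\widehat\mu_1,\widehat\mu_2)$ as a Gaussian vector plus an independent term $\xi(e,e)$, where $\xi\sim N(0,\varepsilon/2)$. This term translates the decision half-space by $\xi e$.

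On each line parallel to $e$, the difference of the weighted class densities has one simple zero $b$. If the rule on that line has the correct orientation and threshold $t$, its conditional regret is $\gtrsim\min(1,(t-b)^2)$. Otherwise its conditional regret is $\gtrsim1$. Finally, $E\min(1,(t+\xi-b)^2)\gtrsim\varepsilon$ for every $t$. ■

From now on (1.1) is assumed. Write $z=x+iy\in\mathbb C^2$. The reproducing kernel Hilbert space $\mathcal H$ of (1.1) consists of the entire functions with

$$\|F\|^2=\pi^{-2}\int_{\mathbb C^2}|F(z)|^2e^{-2|y|^2}\,dx\,dy<\infty$$

(see [14]). The reproducing property gives

$$c(S)=\min\{\|F\|^2:F=1\text{ on }S\},\qquad|F(z)|\le\|F\|e^{|y|^2}.\tag{3.1}$$

We first construct good designs. The sites will cluster at one point of a complex curve. The zeros of $1-F$ there will force $F$ to be close to $1$ along a large part of the curve.

Let $J\ge3$, $L=2^{J+1}$ and $\mathbb T=\mathbb C/L\mathbb Z$. For $0\le j\le J$, let $A_j\subset\mathbb Z/L\mathbb Z$ consist of the odd multiples of $2^j$. Each $a\in A_j$ labels a *line of level $j$* in $\mathbb T^2$. It is $\{(t,a):t\in\mathbb T\}$ for even $j$ and $\{(a,t):t\in\mathbb T\}$ for odd $j$.

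A *crossing* is an ordered pair $(a,b)\in A_j\times A_k$ with $|j-k|=1$. It is located at $t=b$ on line $a$. Put

$$r_{ab}=2^{\min(j,k)-3},\qquad\Phi_{ab}=4^{\min(j,k)},\qquad e_{ab}=j-k.$$

Near the crossing, $\zeta=(t-b)/r_{ab}$ is a coordinate along line $a$, and $\zeta'$ denotes the corresponding coordinate along line $b$. Removing all the discs $|\zeta|<1$ from a line gives a *perforated line*.

For a function on $A_j\times A_k$, define its norm as the least $\sum|c_\chi|$ over its representations $\sum c_\chi\chi$ by characters of $(\mathbb Z/L\mathbb Z)^2$. Let $\mathcal A$ be the Banach algebra of families $E_{ab}(\zeta)=\sum_{n\in\mathbb Z}E_{ab,n}\zeta^n$, indexed by crossings, with

$$\|E\|=\max_{|j-k|=1}\sum_n\bigl\|E_{\cdot\cdot,n}\bigr\|_{A_j\times A_k}<\infty.$$

This norm dominates $|E_{ab}(\zeta)|$ for $|\zeta|=1$. Let $\mathcal A^+$ be the subalgebra without negative powers. A family is *real* if all its coefficients are real.

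**Lemma 3.2.** *Let $w=r$ or $w=\Phi$. There is a linear operator $\mathcal L_w:\mathcal A\to\mathcal A^+$, of norm at most $C$, with the following property. For every $E\in\mathcal A$, each perforated line $a$ carries a bounded holomorphic function with continuous boundary values $w_{ab}(E+\mathcal L_wE)_{ab}$. If $E$ is real, then $\mathcal L_wE$ is real and this function is real for real $t$.*

*Proof.* Take the function

$$\sum_b\sum_{n\ge1}w_{ab}E_{ab,-n}\Bigl(\frac{r_{ab}}{t-b}\Bigr)^n,$$

where $b$ runs over all integer representatives of the crossings on line $a$. The terms with $n=1$ are summed symmetrically and give cotangents. The function is periodic and bounded. Its boundary values define $\mathcal L_wE$, which has no negative powers.

If $E\in\mathcal A^+$, then $\mathcal L_wE=-E$. Also, the block $A_j\times A_k$ affects only the blocks $A_j\times A_{j\pm1}$. It therefore suffices to bound $\|\mathcal L_wE\|$ when $E=e^{i(\theta a+\theta'b)}\zeta^{-n}$ on one block, with $n\ge1$.

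Let $r,w$ be the weights on that block, and let $r',w'$ be the weights at a crossing $(a,b')$. The coefficient of $\zeta^m$ at that crossing is

$$e^{i(\theta a+\theta'b')}\,\frac w{w'}\binom{-n}m r^nr'^m\sum_{d}e^{-i\theta'd}d^{-n-m}.$$

Here $d=b'-b$ runs over the nonzero members of an arithmetic progression in $2^{j-1}\mathbb Z$. The last sum is $O(2^{-(j-1)(n+m)})$. For $n+m=1$ this follows from the uniform boundedness of $\sum_{l\ge1}\sin(l\theta)/l$, and otherwise the sum converges absolutely.

On each block the progression depends on $b'$ through at most four residue classes, whose indicators have norm at most $1$. Since $r,r'\le2^{j-3}$ and $w/w'\le4$,

$$\|\mathcal L_wE\|\lesssim\sum_{m\ge0}\binom{n+m-1}m4^{-n-m}=3^{-n}.\qquad■$$

Define

$$V_j(t)=4^{j-1}\ln\Bigl|2\cos\frac{\pi t}{2^j}\Bigr|-4^j\ln\Bigl|2\cos\frac{\pi t}{2^{j+2}}\Bigr|\qquad(0<j<J),$$

$$V_0(t)=-\ln\Bigl|2\cos\frac{\pi t}4\Bigr|,\qquad V_J(t)=4^{J-1}\ln\Bigl|2\cos\frac{\pi t}{2^J}\Bigr|-\frac{L^2}8\ln\Bigl|2\sin\frac{\pi t}L\Bigr|.$$

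For $j\ge1$ the linear growth of the two terms cancels, so $V_j=O(4^j)$ when $|\operatorname{Im}t|\ge2^j$. Let $o$ be the point $t=0$ on the unique line of level $J$.

**Lemma 3.3.** *The perforated lines can be joined by compact necks into a Riemann surface $\mathcal X$. It carries a holomorphic map $\iota:\mathcal X\to\mathbb T^2$ and a function $v$, harmonic outside $o$, such that on line $a$ of level $j$*

$$\iota(t)=(t,a+f_a(t)),\qquad|f_a|\le2^j,\qquad|v-V_j|\le C4^j.$$

*The two coordinates are interchanged for odd $j$, and $f_a$ is real for real $t$.*

*Proof.* Near a crossing,

$$V_j=\Phi_{ab}\bigl(e_{ab}\ln|\zeta|+\operatorname{Re}U_{ab}(\zeta)\bigr),$$

where $U_{ab}$ has real coefficients and is holomorphic for $|\zeta|<4$. By scaling, the $U_{ab}$ belong to a fixed finite list of functions. On each block they depend only on $b$, through at most four residue classes. Thus $U\in\mathcal A^+$ and $\|U\|\le C$.

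For $\beta\in\mathcal A^+$ and $\|Y\|<1$, put $\beta^*(Y)_{ab}=\beta_{ba}(Y_{ab})$. Then

$$\|\beta^*(Y)\|\le\|\beta\|,\qquad\|\beta^*(Y)-\beta^*(0)\|\le\|\beta\|\|Y\|.$$

Given $\eta,E\in\mathcal A$ and a number $\varepsilon_0>0$, put

$$\beta=\mathcal L_r\eta,\quad Y=\beta+\eta,\quad\alpha=U+\mathcal L_\Phi E,\quad\varepsilon=\varepsilon_0\exp\bigl(e\,(\alpha^*(0)-\alpha(0))\bigr),$$

where $e=(e_{ab})$. Note that $\varepsilon_{ab}=\varepsilon_{ba}$. We solve

$$\eta=\frac{\varepsilon}{\zeta-\beta^*(Y)},\qquad E=e\ln\Bigl(1-\frac{\beta^*(Y)}\zeta\Bigr)+\alpha^*(Y)-\alpha^*(0).\tag{3.2}$$

Let $\mathcal B=\{\|\eta\|<\delta,\ \|E\|<1\}$, with $\delta$ small. On $\mathcal B$ we have $\|\alpha\|\le C$, $\|\beta\|+\|Y\|\le C\delta$ and $\|\varepsilon\|\le C\varepsilon_0$. The right sides of (3.2) are holomorphic on $\mathcal B$, with norms at most $C\varepsilon_0$ and $C\delta$ respectively.

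Fix $\delta$, and then $\varepsilon_0$, so small that $\mathcal B$ is mapped into $\frac14\mathcal B$ and $\|\beta\|,\|Y\|,\|\varepsilon\|\le1/100$. These choices do not depend on $J$. By Cauchy's estimate, the map is a contraction on the closure of $\frac14\mathcal B$. It preserves real families, so it has a real fixed point, for which $\varepsilon_{ab}>0$.

For each unordered pair forming a crossing, define the neck by

$$(\zeta'-\beta_{ab}(\zeta))(\zeta-\beta_{ba}(\zeta'))=\varepsilon_{ab},\qquad|\zeta|,|\zeta'|\le1.\tag{3.3}$$

For $1/2\le|\zeta|\le1$, Rouché's theorem gives exactly one solution $\zeta'$. It is simple and satisfies $|\zeta'|<1/20$. By (3.2), it equals $Y_{ab}(\zeta)$ when $|\zeta|=1$. The same holds with the variables interchanged. Where $|\zeta|,|\zeta'|\le1/2$, the two factors in (3.3) are local coordinates. Hence the neck is smooth and has two boundary circles.

Attach these circles to the two perforated lines, making no other identifications. This gives $\mathcal X$. Lemma 3.2 supplies functions $f_a$ with boundary values $r_{ab}Y_{ab}$. By Morera's theorem their graphs continue the necks holomorphically, which defines $\iota$.

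Lemma 3.2 also supplies functions $g_a$ with boundary values $\Phi_{ab}(E+\mathcal L_\Phi E)_{ab}$. Put $p_j=\frac134^j\ln(1/\varepsilon_0)$, and set $v=p_j+V_j+\operatorname{Re}g_a$ on line $a$ of level $j$. On the neck set

$$v=p_j+\Phi_{ab}\Bigl(e_{ab}\ln|\zeta-\beta_{ba}(\zeta')|+\operatorname{Re}\bigl[\alpha_{ab}(\zeta)+\alpha_{ba}(\zeta')-\alpha_{ba}(0)\bigr]\Bigr).$$

By (3.3), this differs from the same formula written for $(b,a)$ by

$$\Phi_{ab}\bigl(e_{ab}\ln(\varepsilon_{ab}/\varepsilon_0)+\alpha_{ab}(0)-\alpha_{ba}(0)\bigr)=0.$$

So $v$ is well defined. On the two sides of $|\zeta|=1$, the function $(v-p_j)/\Phi_{ab}-e_{ab}\ln|\zeta|$ is the real part of holomorphic functions. By (3.2), their boundary values are $\alpha+E$ and $U+E+\mathcal L_\Phi E$, which coincide. Hence $v$ is harmonic across the circle. The stated bounds follow from the maximum principle for $f_a$ and $g_a$. ■

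**Theorem 3.1.** *For the correlation (1.1) and any bounded $D\subset R^2$ with nonempty interior, $c_N^*\gtrsim N/\ln^2N$ for all large $N$.*

*Proof.* Let $J$ be large. We show that $c_N^*\gtrsim L^2$ whenever $\nu=8N/L^2\ge C_1J^2$, for a suitable constant $C_1$. Taking the largest such $J$ then proves the theorem. We may assume $c_N^*\le L^2$.

Put $\Gamma(z)=\frac L{2\pi}\bigl(\sin\frac{2\pi z_1}L,\sin\frac{2\pi z_2}L\bigr)$. Let $\phi$ be $\Gamma\circ\iota$ followed by a real translation that takes the image of $o$ to an interior point of $D$.

Distinct real $t_1,\dots,t_N$ near $o$ give a design $\{\phi(t_i)\}\subset D$. Let all $t_i$ tend to $0$, and pass to a locally uniform subsequential limit $F$ of the minimizers in (3.1). Then $\|F\|^2\le c_N^*$, and $1-F\circ\phi$ vanishes to order at least $N$ at $o$. Since $\nu v=-N\ln|t|+O(1)$ near $o$, the function

$$W=\ln|1-F\circ\phi|+\nu v$$

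is subharmonic on $\mathcal X$, or identically $-\infty$.

On level $0$ we have $v=-\frac\pi4|\operatorname{Im}t|+O(1)$ for $|\operatorname{Im}t|\ge1$. Add a constant to $v$ and choose a constant $h_0\ge2$ so that, on level $0$, $v\ge1$ for $\operatorname{Im}t=1$ and $v\le0$ for $|\operatorname{Im}t|=h_0$. For $j\ge1$ put

$$h_j=H\min(J2^j,L),$$

where $H\ge2$ will be fixed below. Cut every line of level $j$ at $|\operatorname{Im}t|=h_j$. This leaves a compact surface with boundary.

By (3.1), $W\le\ln(1+L)+C+q_j$ on the boundary of level $j$, where

$$q_0=0,\qquad q_j=C_Hh_j^2+C\nu4^j\quad(j\ge1),$$

and $C_H$ depends only on $H$. Let $q\ge0$ be the harmonic function with boundary values $q_j$. Let $\Lambda$ be the union of the circles $\operatorname{Im}t=1$ of level $0$. The maximum principle gives

$$\ln|1-F\circ\phi|\le\ln(1+L)+C+q-\nu\quad\text{on }\Lambda.\tag{3.4}$$

To estimate $q$, let $\tilde q$ be harmonic, equal to $1$ on the boundary of level $0$ and to $0$ on the remaining boundary. On a cylinder $2^j\le\pm\operatorname{Im}t\le h_j$, the integral of a harmonic function over a horizontal circle is affine in $\operatorname{Im}t$, and its slope is the flux. As $0\le\tilde q\le1$, the flux of $\tilde q$ through a boundary circle of level $j$ is at most $2L/h_j$ in absolute value. There are $L/2^j$ such circles.

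Green's formula for $q,\tilde q$ therefore bounds the total flux of $q$ through the boundary of level $0$ by $\sum_{j\ge1}2L^2q_j/(2^jh_j)$. Using the affine property on level $0$, we get

$$\int_\Lambda q\,|dt|\lesssim L^2\sum_{j=1}^J\Bigl(C_H\frac{h_j}{2^j}+\nu\frac{2^j}{h_j}\Bigr)\le L^2\Bigl(C_HHJ^2+\frac{2\nu}H\Bigr).$$

Fix $H$, and then $C_1$, so large that the integral is at most $\nu L^2/512$ and that (3.4) gives $|F\circ\phi|\ge1/2$ wherever $q\le\nu/2$.

Let $\Lambda'\subset\Lambda$ be the part with $0<a<L/8$ and $0\le\operatorname{Re}t\le L/8$. Its length is $L^2/128$, and $q\le\nu/2$ on at least half of it.

On $\Lambda'$ the imaginary part of $\phi$ is bounded. Also, $\Gamma$ is bi-Lipschitz on $[0,L/8]^2$. Hence any unit ball contains $\phi(t)$ only for a subset of $\Lambda'$ of bounded length. The submean inequality now gives

$$L^2\lesssim\int_{\Lambda'}|F\circ\phi|^2|dt|\lesssim\|F\|^2\le c_N^*.\qquad■$$

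We turn to the converse. Fix any design $S$ of $N$ sites. We write psh for plurisubharmonic, and normalize $dd^c$ by $(dd^c\ln|z|)^2=\delta_0$. Put $\omega=dd^c|y|^2$. Then $\omega^2$ is a constant multiple of Lebesgue measure, and $dd^cf\wedge\omega$ is a constant multiple of the Laplacian $\Delta f$.

Balls $B(z,r)$ are taken in $\mathbb C^2$. For $G\subset R^2$, $|G|$ is its area and $G^r=\bigcup_{x\in G}B(x,r)$. We use the following standard facts (see [15, Ch. III] and [16, Ch. 3 and 5]).

(a) A locally bounded maximal psh function $\psi$ satisfies $(dd^c\psi)^2=0$.

(b) If $\psi_1,\psi_2,\psi_3$ are locally bounded and psh, and $Q=dd^c\psi_3$, then

$$dd^c\max(\psi_1,\psi_2)\wedge Q\ge1_{\{\psi_1\ge\psi_2\}}dd^c\psi_1\wedge Q+1_{\{\psi_1<\psi_2\}}dd^c\psi_2\wedge Q.$$

In one variable the same holds without $Q$.

(c) If $\psi$ is psh and $\psi=\kappa\ln|z-s|+O(1)$ near $s$, then $\psi\,dd^c\psi$ has locally finite mass, and $(dd^c\psi)^2=dd^c(\psi\,dd^c\psi)$ has an atom of mass $\kappa^2$ at $s$.

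For $4\le\kappa\le5$, let $\mathcal P_\kappa$ be the class of psh functions $\psi\le|y|^2$ such that $\psi-\kappa\ln|z-s_i|$ is bounded above near each site.

Put $R=\sqrt{\kappa N}$. Let $\gamma(t)=R^2\ln(R/t)-(R^2-t^2)/2$ for $t<R$, and $\gamma(t)=0$ otherwise. The function $|y|^2-|z-s_i|^2/2$ is pluriharmonic, and $t^2/2-\gamma(t)$ is increasing and convex in $\ln t$. Hence $|y|^2-N^{-1}\sum_i\gamma(|z-s_i|)$ belongs to $\mathcal P_\kappa$.

The maximum principle on complex lines gives $\psi\le1+\kappa\ln|z-s_i|$ on $B(s_i,1)$ for all $\psi\in\mathcal P_\kappa$. So the regularized supremum $\Psi_\kappa$ of $\mathcal P_\kappa$ belongs to $\mathcal P_\kappa$. The function $u_\kappa=|y|^2-\Psi_\kappa$ is lower semicontinuous and increases with $\kappa$, and

$$0\le u_\kappa(z)\le\kappa\sum_i\ln^+\frac R{|z-s_i|}.\tag{3.5}$$

Omitting the index $\kappa$, put

$$T=dd^c\Psi,\qquad\Theta=\omega+2T,\qquad\sigma=\omega\wedge\Theta,\qquad m=1_{\mathbb C^2\setminus S}\,dd^cu\wedge\Theta.$$

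**Lemma 3.4.** *The measure $m$ is nonnegative and has total mass $2\kappa^2N$. For every $t>0$,*

$$1_{\{u>0\}}\sigma\le2m,\qquad dd^c\min(u,t)\wedge\Theta\le m.\tag{3.6}$$

*The measure $\lambda=1_{\{u>0\}}\omega^2+1_{\{u=0\}}dd^cu\wedge\omega$ is nonnegative and satisfies*

$$dd^c\min(u,1)\wedge\omega\le\lambda,\qquad\lambda\le m,\qquad\lambda\le\omega^2.$$

*Proof.* Near a point of $\{u>0\}\setminus S$, take a ball on whose closure $\sup\Psi<\inf|y|^2$. Any psh enlargement of $\Psi$ inside this ball remains in $\mathcal P_\kappa$. Thus $\Psi$ is maximal there, and $T^2=0$ by (a). Since $dd^cu=\omega-T$,

$$m=\omega^2+\omega\wedge T\quad\text{on }\{u>0\}.$$

Apply (b) to $\Psi$ and $|y|^2-t$, with $t\ge0$. Outside $S$, for $Q=\omega$ or $Q=T$, this gives

$$dd^c\min(u,t)\wedge Q\le1_{\{u\le t\}}dd^cu\wedge Q.$$

For $t=0$ it shows that both $dd^cu\wedge\omega$ and $dd^cu\wedge T$ are nonnegative on $\{u=0\}$. All the stated inequalities follow, because $\min(u,t)$ is constant near $S$.

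By (3.5), $u$ has compact support and $\Psi=\kappa\ln|z-s_i|+O(1)$ near $s_i$. So $dd^c(u\Theta)$ has total mass zero. By (c), it has the atom $-2\kappa^2$ at each site. ■

**Lemma 3.5.** *For every Borel set $G\subset R^2$ and every $r>0$,*

$$c(S)\lesssim|R^2\setminus G|+m(G^r)+Ne^{-r^2}.$$

*Proof.* Put $\chi=\min(u,1)$ and $w=e^{-2|y|^2}$. Apply the identity

$$2|\nabla\chi|^2=\Delta(\chi^2-2\chi)+2(1-\chi)\Delta\chi$$

to mollifications of $\chi$, integrate against $w$, and pass to the limit. Lemma 3.4 gives

$$\int(\chi^2+|\nabla\chi|^2)w\lesssim\int(w+|\Delta w|)\,d\lambda\lesssim\int e^{-|y|^2}d\lambda.\tag{3.7}$$

We use Hörmander's theorem in the following form ([12]; [15, Ch. VIII]). If $\varphi-|y|^2$ is psh, then every $\bar\partial$-closed $(0,1)$-form $g\in L^2(e^{-\varphi})$ equals $\bar\partial f$ for some $f$ with $\int|f|^2e^{-\varphi}\lesssim\int|g|^2e^{-\varphi}$.

Take $\varphi=\Psi+|y|^2$ and $g=\bar\partial\chi$. Then $e^{-\varphi}=e^uw\ge w$, and $g=0$ on $\{u>1\}$. Hence $F=\chi-f$ is entire, and $\|F\|^2\lesssim\int e^{-|y|^2}d\lambda$ by (3.7).

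Near a site, $\chi=1$ and $f$ is holomorphic. There $e^{-\varphi}$ is not integrable, since $\kappa\ge4$. Thus $f=0$ and $F=1$ on $S$, and (3.1) gives $c(S)\lesssim\int e^{-|y|^2}d\lambda$.

Use $\lambda\le\omega^2$ where $x\notin G$, and $\lambda\le m$ where $x\in G$. Points outside $G^r$ with $x\in G$ have $|y|\ge r$. ■

**Lemma 3.6.** *Let $G\subset R^2$ and $0<r\le h$. Then*

$$\int_{G^r}\min(u,h^2)\,d\sigma\lesssim r\int_{G^{4h}}|y|\,dm.\tag{3.8}$$

*If $G^r$ contains no site, then also*

$$m(G^{r/2})\lesssim r^{-2}\int_{G^r}u\,d\sigma.\tag{3.9}$$

*Proof.* For (3.9), test $m=dd^c(u\Theta)$ against a cutoff that equals $1$ on $G^{r/2}$, is supported in $G^r$, and has second derivatives $O(r^{-2})$.

For (3.8), let $\xi(x)$ be a cutoff equal to $1$ within distance $h$ of $G$ and to $0$ beyond distance $2h$. Let $\eta(y)$ be a cutoff equal to $1$ for $|y|\le h$ and to $0$ for $|y|\ge2h$. Choose them with derivatives of order $k$ of size $O(h^{-k})$, $k=1,2$. Put

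$$\tau=\sqrt{r^2+|y|^2},\qquad\chi=r(\tau-r)\,\xi^2\eta.$$

Then $0\le\chi\le r|y|$, and $\chi$ is supported in $G^{4h}$. We have

$$4\chi_{z_j\bar z_k}=\chi_{x_jx_k}+\chi_{y_jy_k}+i(\chi_{x_jy_k}-\chi_{y_jx_k}),$$

and the last term is antisymmetric in $j,k$. At a given point, choose real orthonormal axes with the first along $y$. Four times the Levi form at $p=(p_1,p_2)$ is then at least

$$r\xi^2\eta\Bigl(\frac{r^2}{\tau^3}|p_1|^2+\frac{|p_2|^2}\tau\Bigr)-Cr\xi\eta\frac{|y|}{\tau h}|p_1||p_2|-C\frac{r|y|}{h^2}|p|^2.$$

The middle term is at most $r\xi^2\eta|p_2|^2/\tau+Cr|y|h^{-2}|p|^2$ in absolute value. On $G^r$ the cutoffs equal $1$, so there are no error terms there, and $\tau\le\sqrt2r$. Consequently

$$dd^c\chi\ge\bigl(C^{-1}1_{G^r}-Cr|y|h^{-2}1_{G^{4h}}\bigr)\omega.$$

By (3.6), $\int\min(u,h^2)\,dd^c\chi\wedge\Theta\le\int\chi\,dm$ and $\min(u,h^2)\sigma\le2h^2m$. This proves (3.8). ■

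**Lemma 3.7.** *Let $4\le\kappa'<\kappa\le5$, $\delta=\kappa-\kappa'$, $r\ge1$ and $h\ge10r/\delta$. Let $x_0\in R^2$ be at distance more than $3r$ from $S$, and put $I=\int_{B(x_0,3r)}\min(u_\kappa,h^2)\,d\sigma_\kappa$. Then*

$$\sup_{B(x_0,r)}u_{\kappa'}\le h^2+\frac{C\sqrt I}{\delta hr}\sup_{B(x_0,2r)}u_{\kappa'}.$$

*Proof.* Put $Z=\{u_{\kappa'}>h^2\}\cap B(x_0,2r)$ and $t=\delta h^2/8\ge12$.

*Step 1. If $z\in Z$, then $u_\kappa\ge2t$ within distance $e^{-h^2}$ of $z$.*

Let $M(z,\varrho)$ be the maximum of $\Psi_\kappa$ on the closed ball of radius $\varrho$ about $z$. It is increasing and convex in $\ln\varrho$. By Kiselman's minimum principle [11],

$$\tilde\Psi(z)=\inf_{0<\varrho<1}\Bigl(M(z,\varrho)-\frac\delta2\ln\varrho\Bigr)$$

is psh. The choice $\varrho=|z-s_i|$ shows that it has a pole of weight at least $\kappa-\delta/2\ge(1+\delta/10)\kappa'$ at each site. Moreover,

$$\tilde\Psi\le M(z,1)\le(|y|+1)^2\le b(z):=(1+\delta/10)|y|^2+1+10/\delta.$$

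So $(\tilde\Psi-1-10/\delta)/(1+\delta/10)\in\mathcal P_{\kappa'}$, and therefore $\tilde\Psi\le b-u_{\kappa'}$.

For $z\in Z$ there is thus a $\varrho<1$ with $M(z,\varrho)\le b-h^2+\frac\delta2\ln\varrho$. It follows that $M(z,e^{-h^2})\le b-\delta h^2/2$, by monotonicity if $\varrho\ge e^{-h^2}$ and by convexity otherwise. Since $b\le16r^2/\delta\le\delta h^2/4$ on $Z$, Step 1 follows.

*Step 2. Each projection of $Z$ to a complex coordinate axis has area $\lesssim I/(\delta h)^2$.*

Let $z\in Z$, and let $g(\zeta)$ be the restriction of $u_\kappa$ to a unit disc centred at $z$ and parallel to a coordinate axis. Then $\Delta g=2-\nu$, where $\nu\ge0$ is the Laplacian of the restriction of $\Psi_\kappa$. We claim that

$$\int_{|\zeta|<1}\min(g,h^2)\,(dA+d\nu)\gtrsim\delta^2h^2.\tag{3.10}$$

This is clear if $g\ge t/10$ throughout $|\zeta|\le1/2$. Otherwise, apply the Poisson inequality to the nonnegative superharmonic function $g+(1-|\zeta|^2)/2$. It shows that the mean of $g$ on the unit circle is at most $3(t/10+1/2)\le t/2$.

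By (b), $\Delta(g-t)^+\ge-1_{\{g>t\}}\nu$. Jensen's formula between the radii $e^{-h^2}$ and $1$, together with Step 1, gives

$$t\le\frac t2+\frac{h^2}{2\pi}\nu\{g>t\}.$$

Hence the integral in (3.10) is at least $\pi t^2/h^2$, which proves the claim.

Up to a constant, $\sigma_\kappa$ dominates the integral of the measures $dA+d\nu$ over parallel complex lines. Integrating (3.10) over the lines that meet $Z$ proves Step 2.

*Step 3.* Let $z^0\in Z\cap B(x_0,r)$ and $O=Z\cap B(z^0,r)$. Let $O_1,O_2$ be the coordinate projections of the open set $O$. Put

$$w_k(\zeta)=\frac2\pi\int_{O_k}\ln\frac{2r}{|\zeta-\xi|}\,dA(\xi),\qquad k=1,2.$$

These functions are continuous, and nonnegative for $|\zeta-z_k^0|\le r$. They satisfy $\Delta w_k=-4$ on $O_k$. Bounding the logarithm by its argument gives $w_k(z_k^0)\le5r\sqrt{|O_k|}$.

With $K=\sup_{B(x_0,2r)}u_{\kappa'}$, the function

$$q=h^2+Kr^{-2}\sum_{k=1}^2\bigl(|z_k-z_k^0|^2+w_k(z_k)\bigr)$$

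is positive and pluriharmonic on $O$, and $q\ge u_{\kappa'}$ on $\partial O$. Replacing $\Psi_{\kappa'}$ in $O$ by $\max(\Psi_{\kappa'},|y|^2-q)$ therefore gives a member of $\mathcal P_{\kappa'}$. Hence $u_{\kappa'}(z^0)\le q(z^0)$, and Step 2 completes the proof. ■

**Theorem 3.2.** *For the correlation (1.1) and any bounded $D\subset R^2$, every design of $N$ sites in $D$ satisfies $c(S)\lesssim N/\ln^2N$, provided that $N$ exceeds a threshold depending only on the diameter of $D$.*

*Proof.* Put

$$\ell=\ln N,\qquad k_0=\lceil3(\ln\ell)^{1/3}\rceil,\qquad\kappa_k=4+1/k,\qquad R_k=N^{(1+1/k)/8}.$$

We construct Borel sets $G_1\supset\dots\supset G_{k_0}$ in $R^2$, and write

$$\bar m_k=\sum_{l\ge k}2^{-l}m_{\kappa_l},\qquad M_k=\bar m_k\bigl(G_k^{R_k}\bigr).$$

Let $G_1$ consist of the points at distance more than $2R_1$ from $S$. For large $N$ we have $|R^2\setminus G_1|\lesssim\sqrt N$ and $M_1\le50N$. By (3.5), every $u_\kappa$ is at most $N^2$ on $G_1^{R_1}$.

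*Claim.* There is an absolute constant $A\ge3$ with the following property. For large $N$, $k<k_0$ and $e^{Ak^2}\le\Lambda\le\ell$, one can choose $G_{k+1}\subset G_k$ with

$$|G_k\setminus G_{k+1}|\le e^{Ak^2}\frac{M_k}{\Lambda\ell},\qquad M_{k+1}\le e^{Ak^2}\frac{\Lambda M_k}\ell.\tag{3.11}$$

To prove it, put $n=\lfloor\frac14\log_2(R_k/R_{k+1})\rfloor\asymp\ell/k^2$. For large $N$ we have $\Lambda\le2^n$. Consider the $n$ values $r=2^jR_{k+1}$, $1\le j\le n$. For each of them put

$$r_i=2^ir,\qquad h_i=4^i\Lambda r\qquad(0\le i<n).$$

Then $4h_i\le R_k$. Define

$$a(h)=\frac1h\int_{G_k^{4h}}|y|\,d\bar m_k.$$

For fixed $i$, the sum of $a(h_i)$ over the $n$ values of $r$ is at most $8M_k$, because a point contributes only when $|y|<4h_i$. We may therefore fix $r$ with

$$\sum_{i<n}2^{-i}a(h_i)\le16M_k/n.\tag{3.12}$$

Put $\delta=\kappa_k-\kappa_{k+1}=1/(k^2+k)$. Since $\Lambda\ge e^{3k^2}\ge10/\delta$, Lemma 3.7 applies to $\kappa_{k+1},\kappa_k,r_i,h_i$ at every $x_0\in G_k$. Choose $\theta=e^{-Ck^2}\le1/32$, with $C$ so large that $\theta^nN^2\le1$.

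Let $G_{k+1}$ consist of those $x_0\in G_k$ for which the factor $C\sqrt I/(\delta h_ir_i)$ in Lemma 3.7 is at most $\theta$ for every $i<n$. Markov's inequality, Fubini's theorem and (3.8) give

$$|G_k\setminus G_{k+1}|\lesssim\sum_{i<n}\frac1{(\theta\delta h_i)^2}\int_{G_k^{3r_i}}\min(u_{\kappa_k},h_i^2)\,d\sigma_{\kappa_k}\lesssim\frac{2^k}{\theta^2\delta^2\Lambda}\sum_{i<n}2^{-i}a(h_i).$$

With (3.12), this is the first inequality of (3.11) when $A$ is large enough.

For $x_0\in G_{k+1}$, applying Lemma 3.7 $n$ times gives

$$\sup_{B(x_0,r)}u_{\kappa_{k+1}}\le h_0^2\sum_{i<n}(16\theta)^i+\theta^nN^2\le3h_0^2.$$

Thus $u_{\kappa_l}\le3\min(u_{\kappa_l},h_0^2)$ on $G_{k+1}^r$ for all $l>k$. By (3.9) and (3.8),

$$m_{\kappa_l}\bigl(G_{k+1}^{r/2}\bigr)\lesssim\frac1r\int_{G_k^{4h_0}}|y|\,dm_{\kappa_l}.$$

Since $r/2\ge R_{k+1}$, summing over $l$ gives $M_{k+1}\lesssim\Lambda a(h_0)\lesssim\Lambda M_k/n$. The claim is proved.

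At step $k$ take $\Lambda=\ell e^{-2Ak^2}$. This is admissible for large $N$, because $k_0^2=o(\ln\ell)$. Then (3.11) yields

$$M_k\le50N\exp\Bigl(-A\sum_{l<k}l^2\Bigr),\qquad|G_k\setminus G_{k+1}|\le\frac{50N}{\ell^2}\exp\Bigl(3Ak^2-A\sum_{l<k}l^2\Bigr).$$

The last exponentials are summable in $k$, so $|R^2\setminus G_{k_0}|\lesssim N/\ell^2$. By the choice of $k_0$,

$$m_{\kappa_{k_0}}\bigl(G_{k_0}^{R_{k_0}}\bigr)\le2^{k_0}M_{k_0}\lesssim N/\ell^2.$$

Lemma 3.5 with $\kappa=\kappa_{k_0}$, $G=G_{k_0}$ and $r=R_{k_0}\ge N^{1/8}$ completes the proof. ■

**Corollary 3.1.** *In the model of Section 2 with the nugget-free correlation (1.1), let $D\subset R^2$ be bounded, with nonempty interior. Then, as $N\to\infty$,*

$$c_N^*\asymp\frac N{\ln^2N},\qquad EER_N^*\asymp\frac{\ln^2N}N.$$

*The constants in the second relation depend on $\mu_l,\pi_l,\Sigma$.*

The first relation combines the two theorems. The lower bound for the regret follows from Lemma 3.1 and Theorem 3.2, since by (3.1) adding sites cannot decrease $c(S)$. For the upper bound, divide the sites as evenly as possible between the classes and apply Theorem 3.1 in two disjoint discs of $D$.

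## 4. EXAMPLE

We compare the optimal order with the lattice sampling and the covariance models used in [1]. The estimates in this section are elementary, and their constants depend on $D$ and on the model.

*Lattices.* In one variable, the function $e^{-z^2/2}\sum a_kz^k$ has squared norm $\sum k!|a_k|^2$. Let $p_n$ be the Taylor polynomial of $e^{z^2/2}$ of degree $2n$. Then $F_n=e^{-z^2/2}p_n$ satisfies

$$\|F_n\|^2=\sum_{k\le n}\binom{2k}k4^{-k}=O(\sqrt n).$$

On a fixed disc the remainder $e^{z^2/2}-p_n$ is at most $C^n/n!$. By Newton's formula, its interpolation polynomial at any $n$ sites of a fixed interval has coefficients at most $C^n/n!$, after $C$ is enlarged. This correction has norm $o(1)$, so these sites have $c=O(\sqrt n)$.

The correlation matrix of an $n\times n$ grid parallel to the axes is a Kronecker product. Hence such a grid has $c(S)=O(n)=O(\sqrt N)$.

*Nugget effect.* Suppose the correlation matrix is $aK_S+(1-a)I$, with $0<a<1$. For any $F\in\mathcal H$, the Cauchy–Schwarz inequality gives

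$$c(S)\le\frac{\|F\|^2}a+\frac1{1-a}\sum_i|1-F(s_i)|^2.$$

Taking $F=F_n(z_1)F_n(z_2)$ with $n=\lceil\ln N\rceil$ shows that $c(S)=O(\ln N)$.

*Other models.* The Hilbert space of the exponential correlation is the Sobolev space $H^{3/2}(R^2)$. It contains a function equal to $1$ on $D$, so $c(S)=O(1)$. The spherical correlation is the normalized overlap volume of two translates of a ball $B\subset R^3$. The Cauchy–Schwarz inequality then gives $c(S)\le\operatorname{vol}(D+B)/\operatorname{vol}(B)$.

Table 1 collects these estimates and their consequences under Lemma 3.1.

**Table 1.** Orders of magnitude for $N$ sites per class in a bounded planar domain.

| Correlation | Design | $c(S)$ | $EER$ |
|---|---|---|---|
| Independent observations | any | $N$ | $\asymp1/N$ |
| Gaussian, no nugget | optimal | $\asymp N/\ln^2N$ | $\asymp\ln^2N/N$ |
| Gaussian, no nugget | $n\times n$ grid | $O(\sqrt N)$ | $\gtrsim N^{-1/2}$ |
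| Gaussian, with nugget | any | $O(\ln N)$ | $\gtrsim1/\ln N$ |
| Exponential or spherical, no nugget | any | $O(1)$ | $\gtrsim1$ |

Thus, under (1.1), sites in an arbitrarily small disc come within a factor of order $\ln^2N$ of independent sampling, and no fixed bounded domain allows a smaller order of loss. The designs of Theorem 3.1 rely on exact observations and have severely ill-conditioned correlation matrices (cf. [8]), so they describe the limit of the model and are not a practical sampling plan. Whether $c_N^*\ln^2N/N$ converges is not settled here.
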